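# Coding for Parallel Channels: The Best and the Worst Bit Mappers for Repeat-Accumulate Codes and Variations

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum-likelihood (ML) decoding over parallel channels is usually analyzed with a random assignment of code bits to channels. This paper finds the best and the worst assignments for ensembles which end in a uniform interleaver and an accumulator of length $n$. The outer code is arbitrary, and the mapper of the accumulated bits is chosen independently of the interleaver.

For two symmetric channels whose reliabilities are ordered in likelihood ratio, spreading the uses of each channel as evenly as possible minimizes the equivocation, up to $O(n^{4/5})$ bits. This covers two Gaussian, two binary symmetric or two erasure channels, and puncturing on any symmetric channel. For $J$ arbitrary symmetric channels, using each channel in one contiguous run maximizes the equivocation, up to $O(Jn^{4/5})$ bits.

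For non-systematic repeat-accumulate codes with at least three repetitions, over two channels from one of the three families above, the evenly spread mapper therefore has the largest attainable channel region. We prove that this region extends strictly beyond that of the random mapper wherever the two channels differ. For erasure channels the regions are computed exactly.

*Index Terms:* Attainable channel regions, bit mappers, equivocation, maximum-likelihood decoding, parallel channels, puncturing, repeat-accumulate (RA) codes.

## 1 Introduction

A transmitter which has several channels at its disposal must decide which code bit is sent on which channel. Liu, Spasojević and Soljanin [15] made this setting tractable by assigning the bits independently at random. Under the same assumption, Sason and Goldenberg [18] optimized Gallager-type bounds and obtained inner bounds on the attainable channel regions of RA codes [6] and their variations. They remark that a suitable mapping is expected to do better than the average one [18, Section 2.1].

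We ask which mapper is best for these ensembles. The uniform interleaver makes the inputs of the accumulator exchangeable, so the issue is not which accumulated bits are more important. It is how the good and the bad channel uses should be arranged in time. Comparing upper bounds on the error probability cannot settle this, and we therefore compare the true equivocations.

Earlier mapper designs mostly match node degrees to channel reliabilities [14], or optimize a density-evolution threshold numerically. Häger et al. [9] do the latter for spatially coupled codes on two erasure channels, and ask for an analytical description of their optimal mappers. We know of no earlier determination of the optimal mapper for a turbo-like ensemble under ML decoding.

The optimal mapper turns out to be the balanced, or Sturmian, word. It depends only on the fraction of bits carried by each channel. Such words minimize multimodular costs, by the work of Hajek [10] and of Altman, Gaujal and Hordijk [1], and they describe the ground states of [2]. The closest result in estimation is that of Dance and Silander [5], where they arise as optimal observation schedules of a scalar Kalman filter.

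Two steps are needed to bring this theory to bear on codes. The first is a submodularity inequality for the equivocation of a hidden binary Markov chain, a quantity with no closed form. The second shows that a comparison which holds for independent accumulator inputs remains valid behind a uniform interleaver, for every outer code.

Section 2 fixes the model. Section 3 treats an accumulator with independent inputs, and Section 4 extends the comparison to interleaved ensembles. Section 5 derives the consequences for attainable channel regions, which are computed for erasure channels in Section 6. Section 7 summarizes the results, and the Appendix proves the strict gain over the random mapper.

## 2 Preliminaries

Entropies are in bits, and $h$ is the binary entropy function. Bits are identified with signs $\pm1$ when convenient.

### 2.1 System Model

A memoryless binary-input output-symmetric (MBIOS) channel is described by a random *reliability* $\Theta\in[0,1]$. The receiver sees $\Theta$ and a sign which equals the input with probability $(1+\Theta)/2$. The Bhattacharyya constant is $\gamma=\mathbb E\sqrt{1-\Theta^2}$. We are given independent MBIOS channels $W_1,\dots,W_J$.

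Let $V\in\{0,1\}^n$ be the output of an outer encoder, and let $Z$ be side information at the receiver. Their joint law is arbitrary. An independent uniform permutation $\Pi$ and an accumulator produce
$$U_i=V_{\Pi(i)},\qquad X_i=U_1\oplus\dots\oplus U_i .$$
A *mapper* is a word $s\in\{1,\dots,J\}^n$, and $Y_i$ is the output of $W_{s_i}$ with input $X_i$. The *equivocation* is
$$\mathcal H(s)=H(V\mid Y,Z,\Pi).$$
A mapper may be random, in which case $\mathcal H$ is averaged over it. It is always known to the receiver and independent of $(V,Z,\Pi)$.

In the non-systematic ensemble NSRA$(N,q)$, the word $V$ repeats each of $N$ uniform information bits $q$ times, $n=qN$, and $Z$ is empty.

The systematic punctured ensembles of [18] also fit the model. Their periodic puncturing is equivalent to a parity-check code followed by a uniform interleaver and an accumulator [18, Appendix D]. There $Z$ holds the earlier interleaver and the received systematic bits. The equivocation of the message differs from $\mathcal H(s)$ by a term which does not depend on $s$.

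### 2.2 Three Mappers

For $J=2$, the *height* of a word is $S_i=\#\{t\le i:s_t=1\}$.

- The *balanced mapper* with $K$ uses of $W_1$ has height $S_i=\lceil iK/n\rceil$.
- The *random mapper* has independent letters, each equal to 1 with probability $\alpha$.
- The *contiguous mapper*, for any $J$, has the form $1\cdots1\,2\cdots2\,\cdots\,J\cdots J$.

### 2.3 Ordered Pairs of Channels

Let $g_1,g_2$ be densities of the reliabilities of $W_1,W_2$ with respect to a common measure. We write $W_1\succeq W_2$ if
$$g_1(\theta)g_2(\theta')\ge g_1(\theta')g_2(\theta)\qquad\text{for }\theta>\theta'. \tag{1}$$
This is the likelihood-ratio order. A pair is *ordered* if $W_1\succeq W_2$ or $W_2\succeq W_1$.

Any two binary symmetric channels (BSCs) are ordered, as are any two binary erasure channels (BECs). So are any two binary-input Gaussian channels. Indeed, at $E_s/N_0=\nu$ the magnitude $l$ of the log-likelihood ratio (LLR) has density proportional to $\cosh(l/2)e^{-l^2/(16\nu)}$. Finally, every MBIOS channel forms an ordered pair with the channel $\Theta=0$, which models puncturing.

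If $W_1\succeq W_2$, the reliabilities can be coupled so that $\Theta_1\ge\Theta_2$, and $W_2$ is degraded from $W_1$. Put $\Delta=\mathbb E\Theta_1^2-\mathbb E\Theta_2^2$. Let a sign have prior mean $m$, and posterior mean $m_j$ after one use of $W_j$. Then
$$\mathbb E m_1^{2k}\ge \mathbb E m_2^{2k}\quad(k\ge1),\qquad \mathbb E m_1^2-\mathbb E m_2^2\ge\Delta(1-m^2)^2 . \tag{2}$$
The first inequality is Jensen's. For the second, the mean posterior variance at reliability $\theta$ is $(1-m^2)(1-\theta^2)/(1-\theta^2m^2)$, whose derivative in $\theta^2$ is at most $-(1-m^2)^2$.

We also use the expansion
$$1-h\Big(\frac{1+m}2\Big)=\sum_{k\ge1}c_km^{2k},\qquad c_k=\frac1{2k(2k-1)\ln2}. \tag{3}$$

### 2.4 Elementary Properties of the Equivocation

In the proofs, the accumulator may be *reset* to zero at some positions. This cuts the mapper into segments.

**(P1)** Inserting or removing a reset changes $\mathcal H$ by at most 1. Given the one-bit state at that point, the outputs of the two systems are related by known sign changes.

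**(P2)** Changing one letter, deleting one output or revealing one bit changes $\mathcal H$ by at most 1. The two systems are equivalent once the bit concerned is known.

**(P3)** Permuting the segments does not change $\mathcal H$, because $\Pi$ is uniform.

## 3 Extremal Mappers for an Accumulator with Independent Inputs

For a word $s$, let $F(s;p)=H(U\mid Y)$ when the inputs are independent and $\Pr(U_i=1)=p_i$. For a law $\mu$ on $[0,1]$, let $F_\mu(s)$ be the average of $F(s;P)$ over i.i.d. $P_i\sim\mu$.

Property (P2) holds for $F_\mu$, and the argument for (P1) gives
$$|F_\mu(st)-F_\mu(s)-F_\mu(t)|\le1 . \tag{4}$$
Hence the periodic word $sss\cdots$ has an equivocation per letter $f(s)$. It is invariant under rotation of $s$, and
$$\big|F_\mu(s)-|s|f(s)\big|\le1. \tag{5}$$

### 3.1 Exchanging Two Adjacent Channels

**Lemma 1.** *Let $W_1\succeq W_2$, and let $X'$ be the output of an arbitrary binary channel with binary input $X$. As a channel with input $X$, the pair $(W_2(X),W_1(X'))$ is degraded from the pair $(W_1(X),W_2(X'))$.*

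*Proof.* First let the reliabilities be constants $\theta>\theta'$. By continuity we may take $\theta<1$. Put $u_x=\mathbb E[X'\mid X=x]$, and relabel $X'$ so that $u_+\ge u_-$. The channel $A=(W_1(X),W_2(X'))$ has transition probabilities
$$A(y,z\mid x)=\tfrac14(1+\theta xy)(1+\theta'u_xz),$$
and the other channel $B$ is obtained by exchanging $\theta$ and $\theta'$. The law of the product $yz$ given $x$ is the same for $A$ and $B$.

Fix this product. Each channel then has two outputs, which we view as vectors in $\mathbb R_+^2$ indexed by $x$. The two pairs of vectors have the same sum. It suffices to show that the vectors of $B$ lie in the cone spanned by those of $A$. Equality of the sums then makes the coefficients a stochastic matrix; the case of proportional vectors is trivial. So we must show that the two LLRs of $B$ lie between the two LLRs of $A$.

The LLR of $(y,z)$ under $A$ is $y\ell(\theta)+z\lambda_z(\theta')$, where
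$$\ell(\theta)=\int_{-1}^1\frac{\theta\,dt}{1+z\theta t},\qquad \lambda_z(\theta)=\int_{u_-}^{u_+}\frac{\theta\,dt}{1+z\theta t},$$
and $\ell$ does not depend on $z$. The integrand is non-negative and increasing in $\theta$. Thus $\lambda_z$ and $\ell-\lambda_z$ are both non-negative and non-decreasing. For either sign $z$ it follows that
$$0\le \ell(\theta')+\lambda_z(\theta)\le\ell(\theta)+\lambda_z(\theta'),$$
$$\lambda_{-z}(\theta')-\ell(\theta)\le\ell(\theta')-\lambda_z(\theta)\le\ell(\theta)-\lambda_z(\theta').$$
The first line settles the case $yz=1$, and the second settles $yz=-1$.

In general, $A$ and $B$ are mixtures of such channels, with densities $g_1(\theta)g_2(\theta')$ and $g_2(\theta)g_1(\theta')$. By (1), $A$ has excess mass only where $\theta>\theta'$, and $B$ has the same excess at the mirrored points. Apply the degradation above to the excess and leave the rest unchanged. This last step is the bivariate characterization of the likelihood-ratio order [19]. ∎

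**Lemma 2.** *Let $W_1,W_2$ be ordered, and regard $F(\cdot\,;p)$ as a function of the height. For heights $S,S'$ with the same endpoints,*
$$F(S\wedge S';p)+F(S\vee S';p)\le F(S;p)+F(S';p). \tag{6}$$

*Proof.* Pass from $S\wedge S'$ to $S$, and to $S'$, by raising one coordinate at a time. The pointwise maxima of the intermediate heights form a grid. Summing over its cells, it suffices to prove (6) for two single raises of a common height.

Raising coordinate $i$ changes the letters at $i,i+1$ from $21$ to $12$. Two possible raises therefore concern disjoint pairs $(i,i+1)$ and $(j,j+1)$, with $j\ge i+2$.

Let $A$ be the outputs up to position $i+1$, let $B$ be those from position $j$ on, and let $M$ be those in between. The outputs are independent given $X$, so
$$F=H(X\mid M)-I(X;A\mid M)-I(X;B\mid M)+I(A;B\mid M).$$
Only the last term depends on both raises.

Given $X_{i+1}$, the outputs $A$ are independent of $(M,B)$. Condition on $Y_1,\dots,Y_{i-1}$ and apply Lemma 1 with $X=X_{i+1}$ and $X'=X_i$. Of the two versions of $A$, the version $A^-$ with the better channel at $i$ is degraded from the version $A^+$ with the better channel at $i+1$. In the same way, the version $B^-$ with the better channel at $j+1$ is degraded from the version $B^+$ with the better channel at $j$.

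Realize both degradations independently on one probability space. Then
$$\begin{aligned}
I(A^+;B^+|M)-I(A^-;B^+|M)&=I(A^+;B^+|A^-,M)\\
&\ge I(A^+;B^-|A^-,M)\\
&=I(A^+;B^-|M)-I(A^-;B^-|M).
\end{aligned}$$
Both raises move the letter 1 to the left. Hence the lowest and the highest of the four heights give the pairs $(A^+,B^-)$ and $(A^-,B^+)$, in some order. This proves (6). ∎

### 3.2 The Balanced Mapper

We now use the uncrossing argument which underlies [2, 10]. Fix $Q$ and $K$, and consider the heights $S:\mathbb Z\to\mathbb Z$ with increments in $\{0,1\}$ and $S_{i+Q}=S_i+K$.

Two such heights differ by a bounded amount. Their restrictions to a long interval can therefore be given common endpoints by adding boundedly many letters at each end. By (4) and (6),
$$f(S\wedge S')+f(S\vee S')\le f(S)+f(S').$$
The minimizers of $f$ are thus closed under $\wedge$, as well as under horizontal and vertical translations.

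Translate a minimizer so that $S_i-iK/Q$ is smallest at $i=0$ and $S_0=0$. For $0\le j<Q$, the translate
$$i\mapsto S_{i-j}+\lceil jK/Q\rceil$$
is at least $\lceil iK/Q\rceil$ everywhere, with equality when $i\equiv j \pmod Q$. The minimum of these translates is $\lceil iK/Q\rceil$. So the balanced height is a minimizer.

Let $b$ be a block of consecutive letters of a balanced mapper, and rotate that mapper into the form $bt$. If $s$ is a rearrangement of $b$, then $f(bt)\le f(st)$. By (4) and (5),
$$F_\mu(b)\le F_\mu(s)+4. \tag{7}$$

### 3.3 The Contiguous Mapper

Here $J$ and the channels are arbitrary. Let $F^\circ$ be defined like $F_\mu$, but with a uniform first input. Then $|F^\circ-F_\mu|\le1$, and $F^\circ$ is invariant under the reversal $s\mapsto\bar s$. In this model, let $M_k(s)$ be the $2k$-th moment of the posterior mean of the last accumulated bit.

Consider non-empty words $s,t$, joined by an input with parameter $P$. Condition on all the parameters. The joint density of the two groups of outputs, relative to the product of their marginals, is $1+(1-2P)mm'$. Here $m$ and $m'$ are the posterior means of the two adjacent bits, each computed from its own side, and both are symmetrically distributed. Expanding the mutual information of the two groups by (3), as for check nodes in [13], gives
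$$F^\circ(st)=F^\circ(s)+F^\circ(t)-1+\mathbb Eh(P)+\sum_{k\ge1}c_k\,\mathbb E(1-2P)^{2k}\,M_k(s)M_k(\bar t). \tag{8}$$
In particular,
$$2F^\circ(st)\le F^\circ(s\bar s)+F^\circ(\bar tt). \tag{9}$$

This is a reflection-positivity inequality, and we apply it in the manner of the chessboard estimates of [7, 8]. Put $G(s)=F^\circ(s)-\sum_if(s_i)$. This function satisfies (9), and it is additive under concatenation up to an error of 4. Hence $G_n=\max_{|s|=n}G(s)$ satisfies $|G_n-gn|\le4$ for some number $g$. We claim that $g\le0$.

Let $\tilde G(s)=G(s)-g|s|$, so that $\tilde G\le4$. Let $\Lambda=\limsup_n(G_n-gn)$, so that $\Lambda\ge-4$. Call a word $v$ *extremal* if $\tilde G(u_rvw_r)\to\Lambda$ for some words $u_r,w_r$ whose lengths both tend to infinity.

Some single letter $j$ is extremal. If $v$ is extremal, apply (9) with $s=u_rv$ and $t=w_r$. For both reflected words, the upper limit of $\tilde G$ is at most $\Lambda$. Both values must therefore converge to $\Lambda$, and $v\bar v$ is extremal.

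Thus the constant word $j^m$ is extremal whenever $m$ is a power of two. Approximate additivity and (5) give
$$-4\le\Lambda\le\tilde G(j^m)+16\le18-gm .$$
This proves $g\le0$, and consequently
$$F_\mu(s)\le\sum_if(s_i)+5 .$$
By (4) and (5), the contiguous rearrangement of $s$ has $F_\mu\ge\sum_if(s_i)-(2J-1)$.

### 3.4 Statement of the Result of Section 3

**Theorem 1 (Extremal mappers for independent inputs).** *For every law $\mu$ on $[0,1]$:*

1. *If $W_1,W_2$ are ordered, $b$ is a block of consecutive letters of a balanced mapper, and $s$ is a rearrangement of $b$, then $F_\mu(b)\le F_\mu(s)+4$.*
2. *For arbitrary MBIOS channels $W_1,\dots,W_J$, if $c$ is the contiguous rearrangement of $s$, then $F_\mu(s)\le F_\mu(c)+2J+4$.*

## 4 Extension to Uniformly Interleaved Ensembles

The inputs of the accumulator are now dependent. We change the mapper one block at a time, and show that each block sees almost independent inputs with some law $\mu$. This law is unknown and varies from step to step. That does no harm, since Theorem 1 holds for all $\mu$.

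### 4.1 Replacing One Block

Fix $L\ge2$. A *prepared system* consists of:

- a *reservoir* of $2L^4$ positions without outputs;
- blocks of length $L$, each starting with a reset;
- a tail of fewer than $L$ positions without outputs.

In addition, the inputs at the first $T$ reservoir positions are revealed. Here $T$ is uniform on $\{0,\dots,L^4-1\}$, independent of everything else, and known to the receiver. Revealing a random number of bits in order to remove correlations is the pinning technique of [4, 16].

**Lemma 3.** *In a prepared system, let one block carry the word $w$, and keep the laws of the other words fixed. There are a constant $\mathcal H_*$ and a random law $\mu$, neither depending on $w$, such that the equivocation satisfies*
$$|\mathcal H-\mathcal H_*-\mathbb EF_\mu(w)|\le3 .$$

*Proof.* Let $\mathcal G_0$ consist of $Z$, the values of $\Pi$ outside the reservoir and the chosen block, and the words and outputs of the other blocks. Given $\mathcal G_0$, the remaining indices of $V$ are placed in a uniform order $j_1,j_2,\dots$, independently of $V$. By exchangeability, we may take $j_1,\dots,j_T$ to be the revealed indices and $j_{T+1},\dots,j_{T+L}$ to be the indices in the block.

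Let $\mathcal G$ consist of $\mathcal G_0$, $T$, and the revealed indices and bits. Let $\mathcal A$ be the set of the other remaining indices, so that $|\mathcal A|>L^4$. Put $p_a=\Pr(V_a=1\mid\mathcal G)$, and let $\mu$ be the empirical law of $(p_a)_{a\in\mathcal A}$.

The equivocation equals $H(V\mid\mathcal G)$ minus the conditional mutual information between the inputs and the outputs of the block. We approximate this information in two steps.

First, the numbers
$$a_t=H(V_{j_{t+1}}\mid \mathcal G_0,\ (j_i)_i,\ V_{j_1},\dots,V_{j_t})$$
lie in $[0,1]$ and are non-increasing. The mean divergence of the joint posterior of the block inputs from the product of its marginals is
$$\mathbb E\sum_{r=0}^{L-1}(a_T-a_{T+r})\le\sum_{r=0}^{L-1}\frac r{L^4}\le\frac1{L^2}.$$
By Pinsker's inequality, the total variation distance $\tau$ between these two laws has mean at most $1/L$.

Two input laws at distance $\tau$ share a component $R$ of weight $1-\tau$. Both mutual informations lie between $(1-\tau)I(R)$ and $(1-\tau)I(R)+\tau L+1$. Replacing the posterior by the product law therefore costs at most 2 on average.

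Second, sampling the $L$ indices from $\mathcal A$ with replacement costs at most $L\cdot L^2/|\mathcal A|\le1$.

After both steps, the mutual information is $\mathbb E\big[L\int h\,d\mu-F_\mu(w)\big]$. ∎

### 4.2 Comparison of Complete Mappers

Take $L=\lfloor n^{1/5}\rfloor$ and $M=\lfloor n/L\rfloor$. We may assume that $L\ge2$.

Let $s$ and the balanced mapper $b$ both use $W_1$ exactly $K$ times, and put $k=\lfloor KL/n\rfloor$. After changing $O(M+L)$ letters, the first $ML$ letters of $s$ contain exactly $kM$ ones.

A word of length $rL$ with $rk$ ones has a window of length $L$ with exactly $k$ ones. Indeed, some window has at least $k$, some window has at most $k$, and sliding a window changes its count by at most one. By (P1) and (P3), we can cut this window out as a separate segment and rejoin the rest, at a cost of $O(1)$. Repeating this turns $s$ into blocks $s^1,\dots,s^M$ with $k$ ones each, and a tail.

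Cut $b$ into consecutive blocks $b^1,\dots,b^M$ and a tail. Each $b^r$ has $k$ or $k+1$ ones. Theorem 1 and (P2) give
$$F_\mu(b^r)\le F_\mu(s^r)+5\qquad\text{for every }\mu .$$

Prepare both systems, using the first $2L^3$ blocks as the reservoir. This costs $O(L^4)$. Then replace the remaining $s^r$ by $b^r$, one at a time. By Lemma 3, each replacement increases the equivocation by at most 11. The total cost is $O(M+L^4)=O(n^{4/5})$.

For the contiguous mapper, cut $s$ into consecutive blocks and prepare the system. Replace each block by its contiguous rearrangement. By Theorem 1 and Lemma 3, each replacement decreases the equivocation by at most $O(J)$. Then cut the blocks into constant runs, sort the runs by (P3), and rejoin them. Including the treatment of the reservoir and the tail, the total cost is $O(JM+L^4)$.

### 4.3 Statement of the Result of Section 4

**Theorem 2 (Best and worst mappers).** *There is an absolute constant $C$ with the following property, for every $n$, every joint law of $(V,Z)$, and every fixed mapper $s$.*

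1. *If $J=2$, the channels are ordered, and $b$ is the balanced rearrangement of $s$, then*
$$\mathcal H(b)\le\mathcal H(s)+Cn^{4/5}.$$
2. *If $W_1,\dots,W_J$ are arbitrary MBIOS channels and $c$ is the contiguous rearrangement of $s$, then*
$$\mathcal H(s)\le\mathcal H(c)+CJn^{4/5}.$$

*Discussion.* The same balanced word is optimal for all outer codes and all ordered pairs. The transmitter need not even know which of the two channels is better.

Taking $\Theta_2=0$ shows that evenly spaced puncturing of an accumulator minimizes the asymptotic equivocation on every MBIOS channel. In particular, the periodic pattern used in [18] is optimal in this sense among all patterns of the same density which are chosen independently of the interleaver.

## 5 Attainable Channel Regions

In this section the outer code is linear, $V$ is uniform on it, and $Z$ is empty. The two channels belong to one family: Gaussian, BSC or BEC. They are indexed by $(\gamma_1,\gamma_2)\in(0,1)^2$.

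As in [15, 18], a point is *attainable* if the average ML block error probability tends to zero. The *attainable channel region* $\mathcal R$ is the closure, in $(0,1)^2$, of the set of attainable points.

We need a condition on the low weights of the average distance spectrum $\{A_d\}$:
$$\text{for every } z<1 \text{ there is } \delta>0 \text{ such that }\sum_{1\le d\le\delta n}A_dz^d\to0 . \tag{10}$$
It holds for NSRA$(N,q)$ with $q\ge3$ (see Appendix A.1).

**Lemma 4.** *Under (10), for any sequence of mappers, $\mathcal R=\{(\gamma_1,\gamma_2):\mathcal H=o(n)\}$.*

*Proof.* Upgrading one output from $Y_i$ to $Y_i'$ lowers $\mathcal H$ by at most the difference of the capacities. This holds because $I(X_i;Y_i'\mid Y_i)$ is concave and symmetric in the prior. The functions $\mathcal H/n$ are therefore equicontinuous, and the set on the right is closed. By Fano's inequality it contains $\mathcal R$.

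Conversely, suppose that $\mathcal H=o(n)$, and take $\gamma_j'<\gamma_j$ for both $j$. Upgrade the outputs one at a time. By (2) and (3), step $i$ lowers $\mathcal H$ by at least a positive constant times $v_i^2$. Here $v_i$ is the mean posterior variance of $X_i$ when all outputs are upgraded. Hence $\sum_iv_i=o(n)$.

On the upgraded channels, draw a codeword from the posterior. Its distance from the transmitted codeword is $o(n)$ in probability. The probability of a given error pattern of weight $d$ is at most the mean square root of its likelihood ratio, and hence at most $z^d$ with $z=\max_j\gamma_j$. By (10), the sample is correct with probability tending to one. The ML decoder does at least as well, so $(\gamma_1',\gamma_2')$ is attainable. ∎

**Theorem 3 (Extremal attainable regions).** *Assume (10), fix $0<\alpha<1$, and let the two channels be both Gaussian, both BSCs or both BECs. Let the balanced and contiguous mappers use $W_1$ exactly $\lfloor\alpha n\rfloor$ times.*

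1. *For every sequence of mappers which is independent of the interleaver, and whose fraction of uses of $W_1$ tends to $\alpha$ in probability,*
$$\mathcal R_{\rm contiguous}\subseteq\mathcal R\subseteq\mathcal R_{\rm balanced}.$$
2. *For NSRA$(N,q)$ with $q\ge3$, every point of $\mathcal R_{\rm random}$ with $\gamma_1\ne\gamma_2$ is an interior point of $\mathcal R_{\rm balanced}$.*

*Proof.* For the first part, adjust the number of ones by (P2), and apply Theorem 2 and Lemma 4. The second part is proved in the Appendix. ∎

*Discussion.* The theorem concerns the true regions, not inner bounds on them. Its second part confirms, for these ensembles, the expectation of [18] that the random mapper can be improved. The exception $\gamma_1=\gamma_2$ is necessary, since all mappers then coincide.

## 6 Exact Regions for Parallel Erasure Channels

Consider NSRA$(N,q)$, $q\ge3$, over BECs with erasure probabilities $\varepsilon_1,\varepsilon_2<1$. Let $e_k$ be the limiting fraction of windows of length $k$ which are entirely erased, with $e_0=1$.

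- For the random mapper, $e_k=\bar\varepsilon^k$, where $\bar\varepsilon=\alpha\varepsilon_1+(1-\alpha)\varepsilon_2$.
- For the contiguous mapper, $e_k=\alpha\varepsilon_1^k+(1-\alpha)\varepsilon_2^k$.
- For the balanced mapper, $e_k$ is the value at $k\alpha$ of the piecewise linear interpolation of $j\mapsto\varepsilon_1^j\varepsilon_2^{k-j}$.

Put $\varphi(x)=x^2\sum_{k\ge1}e_k(1-x)^{k-1}$.

**Proposition 1.** *For each of these three mappers,*
$$\lim_{n\to\infty}\frac{\mathcal H}n=\max_{0\le x\le1}\Big\{\varphi(x)-\frac{q-1}q\,x^{q/(q-1)}\Big\}. \tag{11}$$
*The attainable region is the set where this maximum is zero.*

*Proof.* We use the graph reduction of [17]. Two consecutive unerased bits at distance $k$ give a parity check on $k$ inputs. With high probability there are $(d_k+o(1))n$ such checks, where $d_k=e_{k-1}-2e_k+e_{k+1}$ and $\sum_kkd_k=1$. The equivocation is the mean nullity of the resulting system, in which each of the $N$ information bits has $q$ randomly matched edges.

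Let $\bar k=1/\sum_kd_k$ and $D(y)=\bar k\sum_kd_ky^k$. The rank formula of Coja-Oghlan et al. [3, Theorem 1.1] states that, with variable degree $q$ and check-degree generating function $D$, the nullity divided by $N$ converges in probability to
$$\max_{0\le y\le1}\Big\{\Big(1-\frac{D'(y)}{\bar k}\Big)^q-\frac q{\bar k}\big(1-D(y)-(1-y)D'(y)\big)\Big\}. \tag{12}$$

It is stated for uniformly random simple graphs with i.i.d. degrees, conditioned on matching degree sums, which have a finite moment of order greater than two. Three observations transfer it to our system:

1. Splitting the checks of large degree into checks of degree one affects an arbitrarily small fraction of the edges. So we may assume bounded degrees.
2. Changing $o(N)$ checks changes the nullity by $o(N)$.
3. The nullity has bounded differences under transpositions, and so concentrates exponentially. Conditioning on simplicity, whose probability is bounded away from zero, therefore has no effect.

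Summation by parts gives $\varphi(x)=x-\sum_kd_k\big(1-(1-x)^k\big)$. Thus $\varphi$ is convex and $0\le\varphi'\le1$. With $x=1-y$ and $\beta=\varphi'(x)$, the expression in (12) equals
$$q\big[\varphi(x)-x\beta+\beta^q/q\big].$$
By Young's inequality, the bracket is at least the expression in (11) at $x$. By convexity of $\varphi$, it is at most that expression at $\beta^{q-1}$. The maxima therefore agree. The last statement follows from Lemma 4. ∎

*Example.* Take $q=3$ and $\alpha=\frac12$, as in [18]. The capacity limit is $\varepsilon_1+\varepsilon_2=\frac43$.

For the random mapper, the condition is $3\bar\varepsilon\sqrt x\le2(1-\bar\varepsilon+\bar\varepsilon x)$ for all $x\in[0,1]$. This is equivalent to $\bar\varepsilon\le16/25$.

For the balanced mapper, which alternates the channels, the condition is
$$3\sqrt{1-y}\,(\bar\varepsilon+\varepsilon_1\varepsilon_2y)\le2(1-\varepsilon_1\varepsilon_2y^2),\qquad0\le y\le1 .$$
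At $(\varepsilon_1,\varepsilon_2)=(\frac13,1)$, squaring reduces this to the valid inequality
$$1-\tfrac34y^2-\tfrac14y^3\le1-\tfrac23y^2+\tfrac19y^4.$$
By monotonicity, the condition also holds at $(\frac13,\varepsilon_2)$ for every $\varepsilon_2<1$.

For the contiguous mapper, $\liminf\varphi(x)\ge x/2$ as $\varepsilon_2\to1$, which violates the condition at $x=\frac14$.

| Mapper | Largest tolerable $\varepsilon_1$ as $\varepsilon_2\to1$ |
|---|---|
| Contiguous | none |
| Random | $7/25$ |
| Balanced | $1/3$ |
| Capacity limit | $1/3$ |

In this limit, the whole gap to capacity of the rate-$\frac13$ RA ensemble is due to the random mapper. For other punctured sparse-graph ensembles which achieve capacity under optimal decoding, see [11, 12].

## 7 Summary

Behind a uniform interleaver, the extremal mappers of an accumulator do not depend on the outer code. Up to sublinear terms, the balanced mapper minimizes the equivocation for every ordered pair of channels, and the contiguous mapper maximizes it for any fixed set of MBIOS channels.

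For non-systematic RA codes with $q\ge3$, over two Gaussian channels, two BSCs or two BECs, these mappers have the largest and the smallest attainable regions. The random mapper is strictly suboptimal whenever the channels differ.

We have not determined the best mapper for unordered pairs or for three or more channels. Iterative decoding, and mappers adapted to a particular interleaver, are also outside these results.

## Appendix A: Proof of the Second Part of Theorem 3

Fix $q\ge3$, $\alpha\in(0,1)$, $z<1$ and $\Delta_0>0$. We show that there is $c>0$ such that every ordered pair with $\gamma_1,\gamma_2\le z$ and $|\Delta|\ge\Delta_0$ satisfies
$$\limsup\frac{\mathcal H_{\rm balanced}}n\le\max\Big\{0,\ \limsup\frac{\mathcal H_{\rm random}}n-c\Big\}. \tag{A.1}$$

This suffices. Near a point of $\mathcal R_{\rm random}$ with $\gamma_1\ne\gamma_2$, the numbers $z$ and $\Delta_0$ can be chosen uniformly. By equicontinuity, $\limsup\mathcal H_{\rm random}/n<c$ in a neighborhood of the point. Lemma 4 then places this neighborhood in $\mathcal R_{\rm balanced}$.

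### A.1 Error Patterns of Low Weight

With $k=qw$, the input-output weight enumerator of the ensemble is [6]
$$A_{w,d}=\binom Nw\binom{n-d}{\lfloor k/2\rfloor}\binom{d-1}{\lceil k/2\rceil-1}\Big/\binom nk .$$
We use the bounds
$$\binom Nw^q\le\binom nk,\qquad \binom nk\ge\Big(\frac nk\Big)^k,\qquad \binom n{\lfloor k/2\rfloor}\le\Big(\frac{2en}k\Big)^{k/2},$$
together with $\sum_d\binom{d-1}{j-1}z^d=(z/(1-z))^j$. For $q\ge3$ they give
$$\sum_dA_{w,d}z^d\le\Big[\frac{\sqrt{2e}\,(w/N)^{1/6}}{1-z}\Big]^{qw}.$$
Choose $\delta_0>0$ so that the bracket is at most $\frac12$ for $w\le\delta_0N$. By dominated convergence,
$$\sum_{1\le w\le\delta_0N}\ \sum_dA_{w,d}z^d\to0. \tag{A.2}$$
Since every codeword satisfies $qw\le2d$, this also proves (10).

### A.2 Positive Equivocation Forces a Fixed Fraction of Uncertain Bits

Let $B_1,\dots,B_N$ be the information bits. For any system, let $\mathcal H_\tau$ be the equivocation when each $B_a$ is also revealed independently with probability $\tau$. Then
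$$-\frac{d\mathcal H_\tau}{d\tau}=\sum_aH(B_a\mid\text{observations, revealed bits other than }B_a), \tag{A.3}$$
and this is non-increasing in $\tau$.

**Lemma 5.** *Consider NSRA$(N,q)$ without resets, with a mapper made of independent letters and independent pairs of letters. For every $\eta>0$ and all $n\ge n_0(\eta,q,z)$, if $\mathcal H_\tau\ge\eta n$, then $\mathcal H_0-\mathcal H_\tau\ge\tau\delta_0N$.*

*Proof.* Given the interleaver and the mapper, we have a linear code of length $n+N$ over independent MBIOS channels. Assume that the zero word is sent, and let $L_i$ be the LLRs. Minus the logarithm of the posterior probability of the true word is
$$\Phi=\log\sum_xe^{-\sum_i L_ix_i},$$
where $x$ runs over the code.

Setting $L_i=\infty$ decreases $\Phi$ by minus the logarithm of the posterior probability of the true bit $i$. This quantity has a second moment bounded by an absolute constant. By the Efron–Stein inequality, the conditional variance of $\Phi$ is $O(n)$.

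The conditional mean of $\Phi$ changes by at most 2 when a pair of letters is changed. The same holds when two entries of the interleaver are transposed, as is seen by revealing the two bits. By the bounded-difference inequality, $\Phi=\mathcal H_\tau+o(n)$ in probability.

A posterior sample $B'$ therefore equals $B$ with probability $\mathbb E2^{-\Phi}\to0$. By (A.2), it differs from $B$ in more than $\delta_0N$ places with probability tending to one. Since $h(p)\ge4p(1-p)$, the posterior entropies of the information bits sum to at least $\delta_0N$ for large $n$. Integrating (A.3) over $[0,\tau]$ completes the proof. ∎

### A.3 The Gain from Pairing Adjacent Letters

For a law $\mu$, put $v=\int4p(1-p)\,d\mu$. For any words $s,t$, equation (8) gives
$$\begin{aligned}
&F^\circ(s11t)+F^\circ(s22t)-F^\circ(s12t)-F^\circ(s21t)\\
&\qquad=\sum_kc_k\,\mathbb E(1-2P)^{2k}\,[M_k(s1)-M_k(s2)]\,[M_k(\bar t1)-M_k(\bar t2)].
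\end{aligned}$$
By (2), every term is non-negative.

Let $m$ be the mean of an accumulated bit given the preceding outputs. It satisfies $|m|\le|1-2P|$, where $P$ is the parameter of the connecting input, and it is zero if there are no preceding outputs. Hence $\mathbb E(1-m^2)^2\ge v^2$. By (2), the term $k=1$ is at least $c_1\Delta^2(1-v)v^4$.

Let $\lambda=\min(\alpha,1-\alpha)^2$, and let $L$ be even. A *paired block* consists of $L/2$ independent pairs of letters. The law of each pair is that of the random mapper, with mass $\lambda$ removed from each of $11,22$ and added to each of $12,21$. The marginal law of a letter is unchanged. Converting the pairs one at a time gives
$$\mathbb EF_\mu(\text{random block})-\mathbb EF_\mu(\text{paired block})\ge\tfrac12L\lambda c_1\Delta_0^2(1-v)v^4-2. \tag{A.4}$$

### A.4 Completion of the Proof

Fix a small $\eta>0$, then a large even $L$, and let $n\to\infty$. Put $r_0=\lfloor\delta_0n/(4L)\rfloor$. For $0\le r\le r_0$, let $s^{(r)}$ be the random mapper in which the first $r$ blocks after the reservoir positions are paired. Let $\mathcal S_r$ be the corresponding prepared system.

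By (P1) and (P2), the values of $\mathcal H_\tau$ for $s^{(r)}$ and $\mathcal S_r$ differ by $O(n/L)$, for every $\tau$. By Theorem 2 and (P2),
$$\mathcal H_{\rm balanced}\le\mathcal H(s^{(r)})+o(n). \tag{A.5}$$

If $\mathcal H(s^{(r)})<2\eta n$ for some $r\le r_0$, then $\mathcal H_{\rm balanced}\le2\eta n+o(n)$. Suppose instead that $\mathcal H(s^{(r)})\ge2\eta n$ for all $r\le r_0$. Apply Lemma 3 to block $r+1$ of $\mathcal S_r$, keeping the notation of its proof. We bound the resulting random variable $v$ on both sides.

*The inputs are not all known.* Take $\tau=\eta$. Revealing bits at this rate removes at most $\eta N$ bits of equivocation, so Lemma 5 applies to $s^{(r)}$. For $\mathcal S_r$ it follows that
$$\mathcal H_0-\mathcal H_\eta\ge\eta\delta_0N-O(n/L).$$
By (A.3), the average posterior entropy of an information bit in $\mathcal S_r$ is at least $3\delta_0/4$ once $L$ is large. The same holds for the $n$ accumulator inputs.

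The paired blocks contain at most $\delta_0n/4$ positions, and the unpaired blocks are exchangeable. The average posterior entropy of the inputs in block $r+1$ is therefore at least $\delta_0/3$. Deleting the outputs of this block can only increase it, so $\mathbb E\int h\,d\mu\ge\delta_0/3$. Since $h(p)\le\sqrt{4p(1-p)}$, Jensen's inequality gives
$$\mathbb Ev^4\ge(\delta_0/3)^8 . \tag{A.6}$$

*The inputs are not all uniform.* For each $a\in\mathcal A$, take the cyclically next copy of the same information bit. The size of $\mathcal A$ is bounded as $n\to\infty$. With probability $1-o(1)$, these copies therefore lie in distinct blocks other than block $r+1$.

Estimate the sign of $V_a$ from the hard decisions on the two accumulator states adjacent to its copy, where the state before a block is known. Use the estimate zero if the placement above fails. These estimates are $\mathcal G$-measurable. Given a successful placement, the mapper and $T$, their errors are independent. Each estimate has correlation at least $\kappa=(1-z)^2$ with the true sign, because $\mathbb E\Theta\ge1-\gamma$.

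Let $\Xi$ be the average over $\mathcal A$ of the estimate times the true sign. By Chebyshev's inequality,
$$\Pr(\Xi<\kappa/2)\le\frac4{\kappa^2L^4}+o(1).$$
On the other hand,
$$\frac\kappa2-2\Pr(\Xi<\kappa/2\mid\mathcal G)\le\mathbb E[\Xi\mid\mathcal G]\le\int|1-2p|\,d\mu\le\sqrt{1-v}.$$
By Markov's inequality, $1-v\ge\kappa^2/16$ except with probability $O(L^{-4})+o(1)$. Together with (A.6), this gives, for large $L$ and $n$,
$$\mathbb E[(1-v)v^4]\ge\frac{\kappa^2}{32}\Big(\frac{\delta_0}3\Big)^8 .$$

*Conclusion.* By Lemma 3 and (A.4), passing from $\mathcal S_r$ to $\mathcal S_{r+1}$ lowers the equivocation by at least $c'L-8$. Here $c'>0$ depends on neither $\eta$ nor $L$. Summing over $r<r_0$ and using (A.5) bounds $\mathcal H_{\rm balanced}$ in the second case. In both cases,
$$\mathcal H_{\rm balanced}\le\max\Big\{2\eta n,\ \mathcal H_{\rm random}-\frac{c'\delta_0}4\,n+O(n/L)\Big\}+o(n).$$
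Letting $n\to\infty$, then $L\to\infty$, and then $\eta\to0$ proves (A.1). ∎
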